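# The Handicap of Csizmadia's Matrix: A Telescoping Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Csizmadia's matrix $C_n$ is the $n\times n$ lower triangular matrix with $1$ on the diagonal and $-1$ below it. E.-Nagy, Illés, Povh, Varga and Žerovnik proved that it is positive semidefinite exactly for $n\le 3$, and that its handicap is $2^{2n-8}-1/4$ for $n\ge 4$. Their upper bound comes from an inductive solution of a sequence of constrained minimization problems. This note replaces that argument by one telescoping sum, which writes the quadratic form of a row-scaled copy of $C_n$ as a sum of squares. For $n\ge3$, the same identity gives all the extremal vectors.

**Keywords** Sufficient matrices · $\mathcal P_*(\kappa)$-matrices · Handicap · Csizmadia's matrix · Diagonal scaling

## 1 Introduction

The iteration bounds of interior point algorithms for linear complementarity problems (LCPs) with sufficient matrices depend on a parameter of the coefficient matrix, its handicap, see Kojima et al. [4]. Exact values of this parameter are hard to obtain. Ma, Végh and Vladu [5] showed that computing it is NP-hard even for triangular matrices with positive diagonal.

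De Klerk and E.-Nagy [1] were the first to show that the handicap can be exponentially large for a matrix with entries $0,\pm1$. They used a matrix $C_n$ proposed by Csizmadia and obtained the lower bound $2^{2n-8}-1/4$. Later, E.-Nagy et al. [2, Lemma 3.3] proved that this bound is exact for $n\ge4$. This is the main new theoretical result of [2], and it is the one reproved here.

The only earlier proof of the matching upper bound that we know is the one in [2]. It minimizes a piecewise quadratic function one variable at a time, by backward induction. Each inductive step splits into two sign-constrained problems, which are solved by a lemma on parabolas with three parameter ranges.

Our argument uses diagonal scaling, which is not a new tool in this area. By a rule of Kojima et al. [4], if a matrix becomes positive semidefinite when its rows are multiplied by weights from an interval $[1,r]$, then its handicap is at most $(r-1)/4$. Matrices that admit such a scaling were studied in [1] by semidefinite programming. Closest to this note is an observation of E.-Nagy and Végh [3, Sect. 1], based on diagonal dominance. It is equivalent to saying that the row weights
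$$4^{n-1},\ 4^{n-2},\ \dots,\ 4,\ 1$$
make $C_n$ positive semidefinite. These weights give $r=4^{n-1}$, which is 16 times too large for the exact handicap.

The contribution of this note is an identity showing that, for $n\ge3$, the weights may be taken to be
$$4^{n-3},\ \underbrace{4^{n-3},\ 4^{n-4},\ \dots,\ 1}_{\text{rows }2,\dots,n-1},\ 1 .$$
This gives the sharp value $r=4^{n-3}$. The weights do not depend on the vector being tested, so no optimization problem has to be solved and no sign patterns have to be followed. For the lower bound we keep the test vector of [2]. The proofs below use only the definitions.

Section 2 recalls these definitions. Section 3 proves the identity and derives the handicap from it, and Sect. 4 contains closing comments.

**Notation** Vectors are written in boldface, and $x_i$ is the $i$th coordinate of $\mathbf x$. We write $\mathbf x\circ\mathbf y$ for the vector with coordinates $x_iy_i$. Empty sums are zero.

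## 2 Matrix Classes

The matrices in this note are real and need not be symmetric.

**Definition 2.1** We call $M\in\mathbb R^{n\times n}$ *positive semidefinite* (PSD) if $\mathbf x^TM\mathbf x\ge0$ for every $\mathbf x\in\mathbb R^n$.

The following relaxation is due to Kojima et al. [4].

**Definition 2.2** For $\kappa\ge0$, the class $\mathcal P_*(\kappa)$ consists of the matrices $M\in\mathbb R^{n\times n}$ such that every $\mathbf x\in\mathbb R^n$ and its image $\mathbf y=M\mathbf x$ satisfy
$$(1+4\kappa)\sum_{i:\,x_iy_i>0}x_iy_i+\sum_{i:\,x_iy_i<0}x_iy_i\ \ge\ 0. \tag{1}$$
If such a $\kappa$ exists, the least one is the *handicap* $\widehat\kappa(M)$.

In particular, $\widehat\kappa(M)=0$ if and only if $M$ is PSD.

## 3 Csizmadia's Matrix

Let
$$C_n=\begin{pmatrix}1&0&\cdots&0\\-1&1&\cdots&0\\ \vdots&\ddots&\ddots&\vdots\\-1&\cdots&-1&1\end{pmatrix}\in\mathbb R^{n\times n}.$$

### 3.1 A Telescoping Identity

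For $n\ge3$, define the weights
$$w_1=4^{n-3},\qquad w_i=4^{n-1-i}\quad(2\le i\le n-1),\qquad w_n=1 .$$
All of them lie in the interval $[1,4^{n-3}]$.

**Lemma 3.1** *Let $n\ge3$, $\mathbf x\in\mathbb R^n$ and $\mathbf y=C_n\mathbf x$. Then*
$$\sum_{i=1}^n w_i\,x_iy_i=\frac34\sum_{i=2}^{n-1}w_i\,y_i^2+\frac14(x_n+y_n)^2\ \ge\ 0. \tag{2}$$

*Proof* Put $s_i=x_1+\dots+x_i$. Since $y_i=x_i-s_{i-1}$, we have $s_{i-1}=x_i-y_i$ and $s_i=2x_i-y_i$. Also $x_1=y_1=s_1$. Expanding the squares gives
$$
\begin{aligned}
x_1y_1&=s_1^2,\\
x_iy_i&=\tfrac14s_i^2-s_{i-1}^2+\tfrac34y_i^2\qquad(2\le i\le n-1),\\
x_ny_n&=-\tfrac14s_{n-1}^2+\tfrac14(x_n+y_n)^2 .
\end{aligned}
$$
Multiply the $i$th equation by $w_i$ and add. The terms containing partial sums telescope:
$$4^{n-3}s_1^2+\sum_{i=2}^{n-1}\left(4^{n-2-i}s_i^2-4^{n-1-i}s_{i-1}^2\right)-\tfrac14s_{n-1}^2=0 .$$
What remains is (2). □

### 3.2 The Exact Value of the Handicap

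**Theorem 3.1** (E.-Nagy et al. [2]) *The matrix $C_n$ is PSD if and only if $n\le3$. Its handicap is*
$$\widehat\kappa(C_n)=\begin{cases}0&\text{if }n\le3,\\[2pt] 2^{2n-8}-\frac14&\text{if }n\ge4.\end{cases}$$

*Proof* Let $n\ge3$. For the lower bound, take the vector $\tilde{\mathbf x}$ with
$$\tilde x_1=1,\qquad \tilde x_i=2^{i-2}\quad(2\le i\le n-1),\qquad \tilde x_n=2^{n-3}. \tag{3}$$
Its first $i$ coordinates add up to $2^{i-1}$ for $1\le i\le n-1$. Hence
$$C_n\tilde{\mathbf x}=(1,0,\dots,0,-2^{n-3})^T,\qquad \tilde{\mathbf x}\circ C_n\tilde{\mathbf x}=(1,0,\dots,0,-4^{n-3})^T,$$
and (1) requires $1+4\kappa\ge4^{n-3}$.

For the upper bound, let $\mathbf x$ be arbitrary and $\mathbf y=C_n\mathbf x$. From $1\le w_i\le4^{n-3}$ and Lemma 3.1 we get
$$4^{n-3}\sum_{i:\,x_iy_i>0}x_iy_i+\sum_{i:\,x_iy_i<0}x_iy_i\ \ge\ \sum_{i=1}^nw_i\,x_iy_i\ \ge\ 0. \tag{4}$$

Thus $1+4\widehat\kappa(C_n)=4^{n-3}$, that is, $\widehat\kappa(C_n)=2^{2n-8}-\frac14$ for all $n\ge3$. This number is positive for $n\ge4$, so these matrices are not PSD. It is zero for $n=3$, so $C_3$ is PSD, and so are its principal submatrices $C_1$ and $C_2$. □

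The proof in [2] also describes the extremal vectors. They can be read off from the squares in (2).

**Corollary 3.1** *Let $n\ge3$, $M=C_n$ and $\kappa=\widehat\kappa(C_n)$. Equality holds in (1) if and only if $\mathbf x$ is a real multiple of the vector $\tilde{\mathbf x}$ in (3).*

*Proof* The multiples of $\tilde{\mathbf x}$ give equality by the computation above. Conversely, if equality holds, then by (4) every square on the right-hand side of (2) vanishes. This means that $x_i=s_{i-1}$ for $2\le i\le n-1$ and $x_n=s_{n-1}/2$. Solving these equations in order gives $\mathbf x=x_1\tilde{\mathbf x}$. □

## 4 Conclusion

The exact handicap of Csizmadia's matrix follows from one test vector and one sum of squares. The growth rate $4^n$ has a simple source. The partial sums satisfy the recurrence $s_i=2s_{i-1}+y_i$, so their squares quadruple at each step where $y_i=0$, and the weights compensate for this growth. Summing one-step quadratic relations along a recurrence is familiar from the storage functions of systems theory, see Willems [6].

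The proof also shows that, for $C_n$ with $n\ge3$, the upper bound obtained from the best row scaling equals the handicap. It would be interesting to know which other triangular matrices have this property.
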